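\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Data Augmentation without Extra Data:\\ Exact Invariance from Correlated Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial data augmentation replaces each training sample by a few transformed copies. For a model with $r$ features, of which $\rinv$ are invariant, random transformations match the \emph{rate} of full augmentation once each sample has about $r/\rinv$ copies. \emph{Exact} invariance has so far required a quadrature rule on the group for every sample. We show that for compact connected Lie groups, such as rotations, both costs can be removed by correlating the transformations across samples. Given a dataset and a finite-dimensional space of statistics that satisfy a leverage condition, we construct a joint law under which each transformation is uniformly distributed, and yet every statistic takes exactly its fully augmented value, with equal weights and with probability one. For projection estimators, under boundedness assumptions, $O(r\log r)$ augmented points \emph{in total} suffice. In particular, once there are $n\gtrsim r\log r$ samples, \emph{one copy of each sample} yields the fully augmented estimator itself, and this threshold is sharp. The result extends to least squares and to regularized convex risk minimization. The same law satisfies the Chernoff bounds of independent augmentation with asymptotically the same exponent, so it also gives guarantees for arbitrary nonlinear models. For disconnected groups, the only additional requirement is that the number of copies be a multiple of the number of components, and this requirement cannot be dropped.
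\end{abstract}

\noindent\textbf{Keywords:} data augmentation, exact invariance, compact Lie groups, couplings, vector balancing

\tableofcontents

\section{Introduction}

Data augmentation lets a learning algorithm benefit from a symmetry that it knows nothing about. Its ideal form, in which each sample is replaced by its whole orbit under a group $G$, makes standard convex estimators invariant and lowers their effective dimension. When $G$ is a continuous group, this ideal training set is infinite. One must therefore ask how much of its effect a small number of copies can retain.

\citet{twj2026} study this question for projection estimators on an $r$-dimensional function space with an $\rinv$-dimensional invariant subspace. They show that $n$ samples and $m$ random transformations give excess risk of order
\begin{equation}\label{eq:source}
\frac{\rinv}{n}+\frac{r}{nm},
\end{equation}
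so that $m\asymp r/\rinv$ copies per sample recover the invariant rate. Exact invariance is the most expensive regime in their analysis. It can require every element of a finite group, and their general upper bound is a weighted rule with up to $D+1$ copies per sample, where $D$ is the sum of the squared dimensions of the nontrivial irreducible representations involved. \citet{kos2026} reach a similar conclusion for least squares under rotations. Random rotations leave a symmetry error of order $m^{-1/2}$, while quadrature rules on $\mathrm{SO}(3)$ that are exact in degree $k$ need order $k^3$ copies. They also explain why exactness matters: a small symmetry error in a learned potential can destroy conservation of angular momentum.

In all these schemes, each orbit has to be averaged accurately on its own. The learner, however, sees only a sum over all orbits, and the error made on one orbit could be cancelled on the others. This suggests the question of this paper: \emph{Can a training set hardly larger than the original one produce exactly the same estimator as full augmentation?}

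For connected groups the answer is yes. Often the training set need not grow at all, and it is enough to move each sample to a suitable point of its own orbit.

\subsection{Our Contributions}

\paragraph{Exact partial augmentation.}
Theorem~\ref{thm:main} applies to every compact connected Lie group, every dataset, and every finite-dimensional space $\cW$ of statistics closed under the group. If the number of copies exceeds the largest leverage of a sample by a logarithmic factor, then uniform random transformations can be coupled so that partial and full augmentation agree exactly on $\cW$. On all other statistics, the coupled transformations concentrate almost as well as independent ones. The constant in the theorem is absolute. It does not depend on the group or on the frequencies present in $\cW$.

\paragraph{One copy per sample.}
For projection estimators, the condition becomes $nm\gtrsim r\log r$ (Theorem~\ref{thm:proj}). The second term of \eqref{eq:source} is then zero. Theorem~\ref{thm:learners} gives exact equality for least squares and regularized convex learners, and an error bound for arbitrary models. On the sphere, one copy per sample attains the invariant nonparametric rate whenever the smoothness exceeds half the dimension of the orbits (Section~\ref{sec:sphere}).

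\paragraph{The remaining obstructions.}
Theorem~\ref{thm:components} shows that the obstruction found by \citet{twj2026} belongs to the group of connected components of $G$. For that finite group it persists even when the transformations depend on the sample and on the labels. Theorem~\ref{thm:sharp} gives matching lower bounds on the number of points. It also shows that, for every representation of a simple group and Gaussian inputs, the one-copy threshold is the parameter count $1+r/\dim G$, up to logarithms.

\begin{center}
\emph{For a connected group, exact invariance costs about $r\log r$ training points in total,\\ and the original samples count toward this cost.}
\end{center}

\section{Related Work}

\paragraph{Full and partial augmentation.}
The statistical effect of full augmentation and group averaging is analyzed by \citet{dao2019}, \citet{chen2020}, \citet{mei2021} and \citet{tj2023}. The closest works to ours are \citet{twj2026} and \citet{kos2026}, discussed above. \citet{tw2026a} separate approximate from exact symmetry for finite groups, and \citet{tw2026b} use one random set of transformations to approximate the fully augmented gradient. These four papers apply the same transformations to every sample. Exact invariance can also be obtained by changing the estimator \citep{soleymani2025,soleymani2026}. Here only its input changes.

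\paragraph{Quadrature and designs.}
With arbitrary nonnegative weights, exactness follows from Carath\'eodory's theorem, and positive weights can also be found on random nodes \citep{mn2018,nsu2026}. Equal-weight rules on a single connected space exist by \citet{sz1984}. \citet{kane2015} bounds their size on homogeneous spaces by the square of the number of constraints, and \citet{brv2013} obtain the optimal order for polynomials on a fixed sphere. Our points lie on $n$ different orbits, and the number of points on each orbit is prescribed, possibly equal to one. Mass can be neither reweighted nor moved between orbits.

\paragraph{Balanced random sampling.}
Correlating samples to cancel errors goes back to antithetic variates \citep{hm1956}. Couplings with a constant sum are studied under the name joint mixability \citep{ww2016}. The cube method \citep{dt2004} and the Gram--Schmidt walk design \citep{hssz2024} approximately balance chosen covariates, and the latter also keeps the concentration of all other statistics. Vector balancing bounds the norm of a sum of selected vectors \citep{bg1981}, including sums with unimodular coefficients \citep{gk2026}. We need the sum to vanish.

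\paragraph{Sources of the proof.}
Random walks confined to the kernel of a set of constraints come from discrepancy theory \citep{bansal2010,lm2015}. Lemma~\ref{lem:cov} is a block version of the construction by \citet{scpw2012} of a correlation matrix whose kernel contains a given incoherent subspace. Our potential function follows the use of the theorem of \citet{lieb1973} by \citet{tropp2012}. Product inequalities like the one in Theorem~\ref{thm:main}(c) were proved by heat flow, in a different setting, by \citet{cll2004}.

\section{Problem Statement}

\subsection{Groups, Data, and Statistics}

Let $G$ be a compact Lie group acting on a set $\mathcal Z$, and let $\E_g$ denote expectation under Haar measure. In supervised learning, $\mathcal Z=\mathcal X\times\R$ and $g(x,y)=(gx,y)$. Theorem~\ref{thm:main} also allows $G$ to act on the labels.

A \emph{space of statistics} is a finite-dimensional space $\cW$ of real functions on $\mathcal Z$ that is closed under $G$ and such that $g\mapsto h(gz)$ is continuous for all $h\in\cW$ and $z\in\mathcal Z$. These maps are matrix coefficients of a finite-dimensional representation, so they are smooth. Fix an $\mathrm{Ad}$-invariant inner product on the Lie algebra $\mathfrak g$, with orthonormal basis $(X_a)$. The gradient of $h$ along the orbit is
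\[
\nabla h(z):=\Big(\tfrac{d}{dt}\big|_{t=0}\,h(e^{tX_a}z)\Big)_a .
\]

\subsection{Augmentation Schemes}

Given data $z_1,\dots,z_n$ and an array $S=(g_{ij})\in G^{n\times m}$, define the partially and fully augmented averages
\[
\widehat P_S h:=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m h(g_{ij}z_i),
\qquad
\widehat P_G h:=\frac1n\sum_{i=1}^n\E_g\,h(gz_i).
\]
The training set consists of the $nm$ points $g_{ij}z_i$, all with the same weight. When $m=1$, it has the size of the original dataset. The array is \emph{exact on $\cW$} if $\widehat P_Sh=\widehat P_Gh$ for all $h\in\cW$. A \emph{scheme} is a probability distribution on arrays, which may depend on the data.

Cancellation between samples is possible only if no sample dominates a statistic. We measure this by the \emph{orbit leverage}
\begin{equation}\label{eq:kappa}
\kappa:=\max_{i}\ \sup_{h\in\cW}\ \frac{|\nabla h(z_i)|^2}{\sum_{l=1}^n\E_g|\nabla h(gz_l)|^2},
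\qquad 0/0:=0 .
\end{equation}
It is bounded by ordinary leverage scores. Lemma~\ref{lem:lev} shows that
\begin{equation}\label{eq:lev}
\kappa\le\max_i\kappa_i
\quad\text{and}\quad
\sum_{i=1}^n\kappa_i\le\dim\cW,
\qquad\text{where}\quad
\kappa_i:=\sup_{h\in\cW}\frac{h(z_i)^2}{\sum_l\E_g\,h(gz_l)^2}.
\end{equation}
Thus $\kappa\le\dim\cW$ always, and $\kappa\lesssim(\dim\cW)/n$ when the samples have comparable scores.

\subsection{Projection Estimators}

We follow the setting of \citet{twj2026}. Let $\mu$ be a $G$-invariant probability measure on $\mathcal X$. Let $\cF\subset L^2(\mu)$ be an $r$-dimensional space of statistics on $\mathcal X$, with orthonormal basis $\phi=(\phi_1,\dots,\phi_r)^\top$. Write $\Pi_G$ for Haar averaging, $\cF^G$ for the invariant subspace, and $\rinv=\dim\cF^G$. The augmented projection estimators are
\[
\widehat f_S:=\sum_{k=1}^r\widehat P_S[y\phi_k(x)]\,\phi_k,
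\qquad
\widehat f_G:=\sum_{k=1}^r\widehat P_G[y\phi_k(x)]\,\phi_k .
\]
Density estimation is the case $y\equiv1$. Since $\Pi_G\widehat f_S=\widehat f_G$, three properties are equivalent: $\widehat f_S$ is invariant, $\widehat f_S=\widehat f_G$, and $S$ is exact on $y\cF:=\{(x,y)\mapsto yf(x):f\in\cF\}$. We will use the constants
\[
K:=\frac1r\sup_x|\phi(x)|^2,
\qquad
M:=\sup_x\big\|\E_g\,\phi(gx)\phi(gx)^\top\big\|_{\mathrm{op}}\le Kr .
\]
For spherical harmonics, and for Fourier features on a torus, $K=1$.

\section{Main Results}

Our main theorem makes no distributional assumption on the data.

\begin{theorem}[Exact partial augmentation]\label{thm:main}
Let $G$ be a compact connected Lie group, let $\cW$ be a space of statistics of dimension at most $R$, where $R\ge1$, and let $z_1,\dots,z_n$ have orbit leverage $\kappa$. Suppose that the integer $m\ge1$ satisfies
\begin{equation}\label{eq:cond}
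m\ \ge\ 500\,\kappa\,\log(2nmR).
\end{equation}
Then there is a scheme $S=(g_{ij})$ with the following properties.
\begin{enumerate}
\item[(a)] \emph{Uniformity.} Each $g_{ij}$ is Haar distributed.
\item[(b)] \emph{Exactness.} With probability one, $\widehat P_Sh=\widehat P_Gh$ for every $h\in\cW$.
\item[(c)] \emph{Near-independence.} With $p=1+1/\log(2nmR)$, all Borel functions $f_{ij}:G\to[0,\infty)$ satisfy
\[
\E\prod_{i,j}f_{ij}(g_{ij})\ \le\ 2\prod_{i,j}\|f_{ij}\|_{L^p(G)} .
\]
\end{enumerate}
\end{theorem}

By (a), each copy has the same law as in ordinary random augmentation, so $\widehat P_Sh$ is unbiased for $\widehat P_Gh$ even when $h\notin\cW$. Independent transformations satisfy (c) with $p=1$. Applying (c) to exponentials shows that a Chernoff bound $e^{-I}$ for independent augmentation becomes $2e^{-I/p}$ for our scheme. Exactness on $\cW$ therefore costs almost no concentration elsewhere.

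\paragraph{Proof sketch for Theorem~\ref{thm:main}:}
Exactness means that a sum $\Psi=\sum_jg_jv_j$ vanishes in a representation with no fixed vector. Let each $g_j$ perform Brownian motion on $G$. Then $\Psi$ is the sum of a noise term and a drift toward zero, and for independent motions the noise keeps it at its typical random size. We correlate the motions so that the noise in $\Psi$ cancels while each $g_j$ still diffuses at unit speed. The drift then contracts $\Psi$ deterministically, and a very small control brings it to zero. This is done one Laplace eigenvalue at a time, in increasing order. The correlations exist as long as a certain Gram matrix stays well conditioned. A single supermartingale shows that it does, and its scalar case gives (c).

\medskip
We next apply the theorem to the estimators of \citet{twj2026}. From here on, $C$ denotes an absolute constant.

\begin{theorem}[Projection estimators]\label{thm:proj}
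Let $G$ be connected, and let $B\ge1$ and $\delta\in(0,1)$. Let $(x_i,y_i)$ be i.i.d., with $|y|\le1$ and $\E[y^2f(x)^2]\ge\|f\|_{L^2(\mu)}^2/B$ for all $f\in\cF$. Suppose that
\begin{equation}\label{eq:size}
n\ge8BM\log(r/\delta)
\qquad\text{and}\qquad
nm\ge C\,BKr\log(2BKr).
\end{equation}
Then, with probability at least $1-\delta$ over the data, Theorem~\ref{thm:main} applies to $\cW=y\cF$, and its scheme gives $\widehat f_S=\widehat f_G$ almost surely. In particular, $m=1$ suffices when $n\ge C\,BKr\log(2BKr/\delta)$.
\end{theorem}

The hypothesis involving $B$ holds in density estimation if the density is at least $1/B$. It holds in regression if $x\sim\mu$ and the conditional noise variance is at least $1/B$. The target need not be invariant.

Exactness does not depend on the estimator being linear in the data.

\begin{theorem}[Other learners]\label{thm:learners}
Let $G$ be connected.
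\begin{enumerate}
\item[(a)] \emph{Convex risk minimization.} Let $\ell(\cdot,y)$ be finite and convex, let $\|\cdot\|$ be a $G$-invariant Hilbert norm on $\cF$, and let $\lambda>0$. Let $f_S$ and $f_G$ minimize $\widehat P\,\ell(f(x),y)+\lambda\|f\|^2$ for $\widehat P=\widehat P_S$ and $\widehat P=\widehat P_G$, respectively. There are subgradients $\alpha_i\in\partial\ell(f_G(x_i),y_i)$ such that $f_S=f_G$ whenever $S$ is exact on $y\cF$ for the relabeled data $(x_i,\alpha_i)$. If the $x_i$ are i.i.d.\ from $\mu$ and \eqref{eq:size} holds, then with probability at least $1-\delta$ such an array exists for every learner with $\max_i\alpha_i^2\le B\min_i\alpha_i^2$.

\item[(b)] \emph{Least squares.} Let $S$ be exact on $y\cF+\operatorname{span}(\cF\cdot\cF^G)$, a space of dimension at most $r(\rinv+1)$. Then every estimator with coefficient vector $\chi(\widehat P[\phi\phi^\top])\,\widehat P[y\phi]$, for any function $\chi:\R\to\R$, is the same under $\widehat P_S$ and $\widehat P_G$.

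\item[(c)] \emph{Arbitrary models.} Let $S$ be the scheme of Theorem~\ref{thm:main}. Let $\mathcal L$ be a class of measurable functions, each within uniform distance $\eta$ of some element of $\cW$. Then $\sup_{h\in\mathcal L}|\widehat P_Sh-\widehat P_Gh|\le2\eta$ almost surely. If $\mathcal L$ is finite, then with probability at least $1-\delta$,
\[
\max_{h\in\mathcal L}\big|\widehat P_Sh-\widehat P_Gh\big|\le\eta\sqrt{\frac{2p\log(4|\mathcal L|/\delta)}{nm}} .
\]
\end{enumerate}
\end{theorem}

In (a), logistic regression satisfies the condition on the $\alpha_i$ with $B=e^{2t}$ whenever its fitted values lie in $[-t,t]$. In (b), one array serves simultaneously for ordinary least squares, the whole ridge path, and all iterates of gradient descent started at zero. Part (c) is Hoeffding's bound for independent augmentation, with the size of the loss replaced by its distance from $\cW$.

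We now drop the assumption that $G$ is connected. Let $G^\circ$ be the identity component, let $c=|G/G^\circ|$, and choose coset representatives $a_1,\dots,a_c$.

\begin{theorem}[The role of connected components]\label{thm:components}
Let $G$ be a compact Lie group with $c$ components.
\begin{enumerate}
\item[(a)] If $m$ is a multiple of $c$ and satisfies \eqref{eq:cond}, then some array is exact on $\cW$.
\item[(b)] Fix $x_1,\dots,x_n$, and suppose that $f\mapsto(f(a_tx_1))_{t\le c}$ maps $\cF^{G^\circ}$ onto $\R^c$. For Lebesgue-almost every label vector $y\in\R^n$, an array with $\widehat f_S$ invariant can exist only if $m$ is a multiple of $c$.
\end{enumerate}
\end{theorem}

For finite groups $c=|G|$, so (b) is a counterpart of the impossibility theorem of \citet{twj2026} for arrays chosen with full knowledge of the data. For $\mathrm O(d)$, on the other hand, two copies per sample suffice once $\kappa$ is small enough.

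Finally, we turn to lower bounds on the number of points.

\begin{theorem}[Sharpness]\label{thm:sharp}
Parts (a) and (b) concern density estimation with $G=\mathrm{SO}(2)$, $x_i\sim\mu$, and $B=K=1$.
\begin{enumerate}
\item[(a)] For every odd $r$ there is an example with $M=1$ in which invariance of $\widehat f_S$ requires $nm>r/2$.
\item[(b)] For $r=3k$ and $n=\lfloor\frac12k\log k\rfloor$ there is an example in which, with probability tending to one as $k\to\infty$, no array with $m=1$ makes $\widehat f_S$ invariant.
\item[(c)] Let $G$ be connected with simple Lie algebra, acting orthogonally on $\R^r$ with no nonzero fixed vector. Let $z_i$ be independent standard Gaussian vectors, let $\cW$ be the linear functions, and let $m=1$. If $n<r/\dim G$, then almost surely no array is exact. If $n\ge C(1+r/\dim G)\log^2(2nr/\delta)$, then Theorem~\ref{thm:main} applies with probability at least $1-\delta$.
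\end{enumerate}
\end{theorem}

\section{Interpreting the Regimes of Exact Augmentation}

The table compares the guarantees for projection estimators. In its last row, $G$ is connected, $B$ and $K$ are constants, and $n\gtrsim M\log r$.

\begin{center}
\begin{tabular}{llll}
\hline
Transformations & Copies per sample & Weights & Guarantee\\
\hline
Shared, random \citep{twj2026} & $O(r/\rinv)$ & equal & same rate\\
Shared, designed \citep{twj2026} & at most $D+1$ & unequal & same estimator\\
Correlated (Theorem~\ref{thm:proj}) & $\lceil O(r\log r)/n\rceil$ & equal & same estimator\\
\hline
\end{tabular}
\end{center}

The number of copies in the first two rows does not depend on $n$. In the last row it decreases with $n$ until it reaches one. To reach excess risk $\epsilon\asymp\rinv/n$, random augmentation uses order $r/\epsilon$ training points, which is as many as a learner with no knowledge of the symmetry would need. Correlated augmentation uses order $\rinv/\epsilon+r\log r$ points. Once $n\gg\rinv\log r$, exact invariance by correlated transformations thus needs fewer points than the optimal rate by independent ones.

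\begin{remark}[What the scheme uses]
The learner is unchanged, but the scheme depends on $\cW$ and on the data, including the labels. This dependence is necessary. If one array is exact on $y\cF$ for a set of label vectors of positive measure, then by linearity it averages $\cF$ exactly over each orbit separately. In Theorem~\ref{thm:learners}(a), the scheme also uses the $\alpha_i$, which come from the problem restricted to $\cF^G$. The other results need no fitted model.
\end{remark}

\section{Augmentation on the Sphere}\label{sec:sphere}

Let $\mathcal X=\mathbb S^d$, and let $G\subseteq\mathrm{SO}(d+1)$ be closed and connected, with generic orbits of dimension $d_G$. Let $\cF$ consist of the polynomials of degree at most $k$. Then $K=1$, $r\asymp k^d$, and $\rinv\asymp k^{d-d_G}$; see \citet{tj2023} for the last count. Constants in this section may depend on $d$, $G$, $B$, the smoothness $s$, and the number of classes.

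\paragraph{Nonparametric regression.}
For an invariant target of Sobolev smoothness $s$, the risk of $\widehat f_G$ is $O(\rinv/n+k^{-2s})$. The choice $k\asymp n^{1/(2s+d-d_G)}$ gives the invariant rate $n^{-2s/(2s+d-d_G)}$ of \citet{tj2023}. By \eqref{eq:source}, random augmentation needs order $n^{d_G/(2s+d-d_G)}$ copies per sample to attain it. If $s>d_G/2$, then $r\asymp n^{d/(2s+d-d_G)}$ is polynomially smaller than $n$. Under the hypotheses of Theorem~\ref{thm:proj}, for large $n$, one copy per sample then reproduces $\widehat f_G$ with high probability.

\paragraph{Smooth neural networks.}
Suppose that there are finitely many classes, and that the joint density of $x$ and each class is at least $1/B$. Let $\cW$ consist of the functions that are polynomials of degree at most $k$ on each class, with $k$ a small multiple of $(n/\log n)^{1/d}$. The proof of Theorem~\ref{thm:proj}, applied to each class indicator, shows that \eqref{eq:cond} holds for $m=1$ with high probability. Jackson's theorem \citep{dx2013} states that a $C^s$ function is within uniform distance $O(k^{-s}\|h\|_{C^s})$ of a polynomial of degree $k$. Hence Theorem~\ref{thm:learners}(c) gives
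\[
\big|\widehat P_Sh-\widehat P_Gh\big|\lesssim\Big(\frac{\log n}{n}\Big)^{s/d}\max_y\|h(\cdot,y)\|_{C^s}
\]
simultaneously for all $s$ and $h$. Consider any fixed network with a smooth activation, a smooth loss, and a compact parameter set. Its empirical risk and gradient on the transformed dataset approach the fully augmented ones uniformly, and faster than every power of $1/n$. Independent transformations give only $n^{-1/2}$. The array here is chosen without reference to the network.

\section{Conclusion}

For connected groups, the gap between partial and full augmentation can be closed by choosing the transformations jointly. About $r\log r$ training points then reproduce the fully augmented projection estimator exactly, while each transformation remains uniform and the whole array remains nearly independent. The cost that must still be paid for each sample is the number of connected components.

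Two questions are left open. First, our results bound the size of the training set. The scheme is the endpoint of an explicit diffusion, but we have not analyzed the cost of simulating it. Second, the logarithm is necessary for random data by Theorem~\ref{thm:sharp}(b), but we do not know whether an exact array exists under the weaker leverage condition $m\ge C\kappa$.

\appendix

\section{Preliminaries}

Throughout the appendices, $\|\cdot\|$ applied to a matrix is the operator norm.

\subsection{Representations and the Heat Semigroup}

Let $V$ be a real orthogonal representation of $G$. We write $g$ and $X_a$ also for their matrices on $V$, so that $X_a^\top=-X_a$. The Casimir operator $\Omega:=\sum_aX_aX_a^\top$ is positive semidefinite and commutes with $G$. If $G$ is connected, its kernel is the space of fixed vectors. For $u\in V$, define
\[
J(u):\mathfrak g\to V,\quad X\mapsto Xu,
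\qquad
H(u):=J(u)J(u)^\top=\sum_aX_auu^\top X_a^\top .
\]
Then $\tr H(u)=\langle u,\Omega u\rangle$. Since the inner product on $\mathfrak g$ is $\mathrm{Ad}$-invariant, $H(gu)=gH(u)g^\top$.

For a smooth function $F$ on $G$, let $\partial_aF(g)=\frac d{dt}|_{t=0}F(e^{tX_a}g)$ and $\Delta=\sum_a\partial_a^2$. The heat operator $e^{t\Delta}$ is convolution with a probability measure, so it preserves Haar means and matrix inequalities. We have $\Delta(gu)=-\Omega gu$. For a symmetric matrix $Z$, we have $\Delta(gZg^\top)=\mathcal D(gZg^\top)$, where
\[
\mathcal D(Z):=-\Omega Z-Z\Omega+2\sum_aX_aZX_a^\top .
\]
Hence $e^{t\Delta}(gZg^\top)=e^{t\mathcal D}(gZg^\top)$. The map $Z\mapsto\sum_aX_aZX_a^\top$ preserves the semidefinite order and sends $I$ to $\Omega$. It follows that $\mathcal D(I)=0$ and $\|\mathcal D(Z)\|\le4\|\Omega\|\|Z\|$, and therefore
\begin{equation}\label{eq:backward}
\|Z-I\|\le e^{4t\|\Omega\|}\,\|e^{t\mathcal D}Z-I\|,\qquad t\ge0 .
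\end{equation}

\subsection{Leverage Scores}

Give $\cW$ an inner product that is invariant under the action $(gh)(z)=h(g^{-1}z)$. Let $k_z\in\cW$ represent evaluation at $z$, so that $k_{gz}=gk_z$.

\begin{lemma}\label{lem:lev}
The inequalities in \eqref{eq:lev} hold.
\end{lemma}

\begin{proof}
Each coordinate of $\nabla h$ belongs to $\cW$. Applying the definition of $\kappa_i$ to each coordinate and summing gives $\kappa\le\max_i\kappa_i$. Next, let $\Sigma=\sum_l\E_g[gk_{z_l}k_{z_l}^\top g^\top]$. Its range contains each $k_{z_i}$, and so $\kappa_i=\langle k_{z_i},\Sigma^\dagger k_{z_i}\rangle$. Since $\Sigma^\dagger$ commutes with $G$, we get $\sum_i\kappa_i=\tr(\Sigma^\dagger\Sigma)\le\dim\cW$.
\end{proof}

\subsection{Matrix Inequalities}

Let $\cQ_Y$ be the Hessian of the convex function $Y\mapsto\tr e^Y$ on symmetric matrices. It is a positive semidefinite bilinear form, and $\cQ_Y(I,Z)=\tr(e^YZ)$.

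The theorem of \citet{lieb1973} states that $F\mapsto\tr\exp(Y_0+\log F)$ is concave on positive definite matrices, for every symmetric $Y_0$. Differentiate twice at $F$ in a symmetric direction $Z$, with $Y_0$ chosen so that $Y_0+\log F=Y$. For all symmetric $Y,Z$ and all $F\succ0$, this gives
\begin{equation}\label{eq:lieb}
\tr\big(e^Y\,\mathrm D^2\!\log(F)[Z,Z]\big)\le-\cQ_Y(Z',Z'),
\qquad Z':=\mathrm D\!\log(F)[Z].
\end{equation}
Consequently, $F\mapsto\tr\exp(Y_0+\theta\log F)$ is also concave for $0<\theta\le1$: its second derivative is at most $(\theta^2-\theta)\cQ_Y(Z',Z')$, where $Y=Y_0+\theta\log F$.

We also use two bounds from \citet{tropp2012}. If $W_i$ are independent positive semidefinite $d\times d$ matrices with $\|W_i\|\le b$ and $\sum_i\E W_i\succeq aI$, then
\begin{equation}\label{eq:chernoff}
\mathbb P\Big(\lambda_{\min}\Big(\sum_iW_i\Big)\le a/2\Big)\le d\,e^{-a/(8b)} .
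\end{equation}
If $W$ is a centered Gaussian $d_1\times d_2$ matrix and $v=\max\{\|\E WW^\top\|,\|\E W^\top W\|\}$, then
\begin{equation}\label{eq:gauss}
\mathbb P(\|W\|^2\ge b)\le(d_1+d_2)\,e^{-b/(2v)} .
\end{equation}

\subsection{Correlations with a Prescribed Kernel}

\begin{lemma}\label{lem:cov}
Let $0<\varepsilon\le1/90$, and let $E$ be an orthogonal projection on $\mathfrak g^N$ whose $N$ diagonal blocks have norm at most $3\varepsilon$. There is a matrix $\sigma$, depending smoothly on $E$, such that $E\sigma=0$, every diagonal block of $\Gamma:=\sigma\sigma^\top$ is the identity, and $\|\Gamma\|\le1+10\varepsilon$.
\end{lemma}

\begin{proof}
For a symmetric block-diagonal matrix $U$, let $\mathcal T(U)$ be the block-diagonal part of $EU+UE-EUE$. We have $(EU)_{jj}=E_{jj}U_{jj}$ and $-\|U\|E\preceq EUE\preceq\|U\|E$. Hence $\|\mathcal T(U)\|\le9\varepsilon\|U\|$. The equation $U-\mathcal T(U)=I$ therefore has a unique solution, which is smooth in $E$ and satisfies
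\[
\|U-I\|\le\frac{9\varepsilon}{1-9\varepsilon}\le10\varepsilon<1 .
\]
Set $\sigma=(I-E)U^{1/2}$. The block-diagonal part of $\Gamma=(I-E)U(I-E)$ is $U-\mathcal T(U)=I$, and $\|\Gamma\|\le\|U\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We first prove a statement about vectors.

\begin{proposition}[Balancing orbits]\label{prop:balance}
Let $V$ be an orthogonal representation of a compact connected Lie group $G$, with $1\le\dim V\le R$ and no nonzero fixed vector. Put $L=\log(2NR)$, $\varepsilon=1/(500L)$, and $p=1+1/L$. Suppose that $v_1,\dots,v_N\in V$ satisfy
\[
\sum_{j=1}^N\E_gH(gv_j)=I,\qquad\|H(v_j)\|\le\varepsilon\quad\text{for all }j .
\]
Then there are jointly distributed $g_1,\dots,g_N$, each Haar distributed, such that $\sum_jg_jv_j=0$ almost surely and $\E\prod_jf_j(g_j)\le2\prod_j\|f_j\|_{L^p(G)}$ for all Borel $f_j\ge0$.
\end{proposition}

\begin{proof}
The hypotheses give $N\varepsilon\ge1$. Hence $N\ge500\log2$, and so $L\ge6$. Put $\theta=1/p\ge6/7$.

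\paragraph{Step 0: Notation.}
Let $0<\lambda_1<\dots<\lambda_q$ be the distinct eigenvalues of $\Omega$, so that $q\le R$. Let $V_k$ be the sum of the first $k$ eigenspaces, which is $G$-invariant, and let $\Pi_k:V\to V_k$ be the orthogonal projection, with $\Pi_0=0$. For $(g_1,\dots,g_N)\in G^N$, set
\[
\Psi:=\sum_jg_jv_j,
\qquad
J_k:=\Pi_k\big[J(g_1v_1)\ \cdots\ J(g_Nv_N)\big]:\mathfrak g^N\to V_k,
\qquad
A_k:=J_kJ_k^\top .
\]
By the Cauchy--Schwarz inequality, every configuration satisfies
\begin{equation}\label{eq:apriori}
\langle\Psi,\Omega\Psi\rangle\le N\sum_j\tr H(v_j)\le NR .
\end{equation}
On the open set where $A_k\succ I/3$, the matrix $E=J_k^\top A_k^{-1}J_k$ is an orthogonal projection whose diagonal blocks have norm at most $3\varepsilon$. Let $\sigma_k$ and $\Gamma_k$ be given by Lemma~\ref{lem:cov}. Since $J_k=J_kE$, we have $J_k\sigma_k=0$.

\paragraph{Step 1: The diffusion.}
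Start from independent Haar elements $g_j(0)$. The process runs in stages $k=1,\dots,q$. Stage $k$ occupies the interval $[t_{k-1},t_k]$, where $t_0=0$ and $t_k-t_{k-1}=2L/\lambda_k$. At the start of stage $k$, record
\[
\psi_k:=\Pi_k\Psi(t_{k-1}),\qquad w_k:=\frac{\lambda_k\psi_k}{e^{2L}-1}.
\]
During the stage, with $\omega$ a standard Brownian motion in $\mathfrak g^N$, let
\[
d\xi=\sigma_k\,d\omega,
\qquad
b=-J_k^\top A_k^{-1}w_k,
\qquad
dg_j=\big(\sqrt2\circ d\xi_j+b_j\,ds\big)g_j .
\]
The first equation is in the It\^o sense and the last in the Stratonovich sense. Equivalently, the generator is $\sum(\Gamma_k)_{ja,j'a'}\partial_{ja}\partial_{j'a'}+\sum b_{ja}\partial_{ja}$, where $\partial_{ja}$ is $\partial_a$ acting on the $j$th coordinate.

Let $\zeta$ be the first time $s$ such that $s\in[t_{k-1},t_k]$ and $\lambda_{\min}(A_k(s))\le1/2$ for some $k$. Set $\zeta=\infty$ if there is no such time. The coefficients are smooth near the compact set $\{A_k\succeq I/2\}$, so the process is well defined up to time $\zeta\wedge t_q$, where we stop it.

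The diagonal blocks of $\Gamma_k$ are identities, so each $\xi_j$ is a standard Brownian motion in $\mathfrak g$ up to the stopping time. Thus every smooth function $F$ on $G$ satisfies
\begin{equation}\label{eq:ito}
dF(g_j)=\sum_a\partial_aF(g_j)\big(\sqrt2\,d\xi_{ja}+b_{ja}\,ds\big)+\Delta F(g_j)\,ds .
\end{equation}

\paragraph{Step 2: The sum reaches zero.}
Apply \eqref{eq:ito} to $F(g)=\Pi_kgv_j$ and sum over $j$. Since $J_k\sigma_k=0$ and $J_kb=-w_k$, during stage $k$ we have
\[
d(\Pi_k\Psi)=\big(-w_k-\Omega\,\Pi_k\Psi\big)\,ds .
\]
Suppose inductively that $\Pi_{k-1}\Psi(t_{k-1})=0$. Then $\psi_k$ and $w_k$ lie in the $\lambda_k$-eigenspace, and
\[
\Pi_k\Psi(t_{k-1}+s)=\Big(e^{-\lambda_ks}-\frac{1-e^{-\lambda_ks}}{e^{2L}-1}\Big)\psi_k .
\]
This vanishes at $s=2L/\lambda_k$, which continues the induction. Hence $\Psi(t_q)=0$ on the event $\{\zeta=\infty\}$.

The control $b$ is small. Before $\zeta$ we have $|b|^2=\langle w_k,A_k^{-1}w_k\rangle\le2|w_k|^2$, and \eqref{eq:apriori} gives $\lambda_k|\psi_k|^2\le NR$. Each stage therefore contributes at most $4LNR/(e^{2L}-1)^2$ to $\int|b|^2ds$. Since $q\le R$, $4NR^2\le e^{2L}$, and $L\ge6$,
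\begin{equation}\label{eq:energy}
\frac L2\int_0^{\zeta\wedge t_q}|b|^2\,ds\le\frac{L^2e^{2L}}{2(e^{2L}-1)^2}\le\frac1{10}.
\end{equation}

\paragraph{Step 3: A supermartingale.}
Fix $\tau>0$ and smooth functions $F_1,\dots,F_N$ on $G$ with values in the positive definite matrices of a common size. For $s\le\tau\wedge\zeta\wedge t_q$, put
\[
\bar F_j(s):=\big(e^{(\tau-s)\Delta}F_j\big)(g_j(s)),
\qquad
Y(s):=\theta\sum_j\log\bar F_j(s),
\qquad
\Phi(s):=\tr e^{Y(s)} .
\]
We claim that
\begin{equation}\label{eq:super}
\E\,\Phi(\tau\wedge\zeta\wedge t_q)\le e^{1/10}\,\tr\exp\Big(\theta\sum_j\log\E_gF_j(g)\Big).
\end{equation}

The time derivative of the heat operator cancels the Laplacian term in \eqref{eq:ito}. Hence
\[
d\bar F_j=\sum_aZ_{ja}\big(\sqrt2\,d\xi_{ja}+b_{ja}\,ds\big),
\qquad
Z_{ja}:=\big(\partial_ae^{(\tau-s)\Delta}F_j\big)(g_j).
\]
Write $Z'_{ja}=\mathrm D\!\log(\bar F_j)[Z_{ja}]$ and $\Theta=\sum_{j,a}\cQ_Y(Z'_{ja},Z'_{ja})$. By It\^o's formula, the drift of $\Phi$ in stage $k$ is
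\[
\theta\sum_{j,a}b_{ja}\cQ_Y(I,Z'_{ja})
+\theta\sum_{j,a}\tr\big(e^Y\mathrm D^2\!\log(\bar F_j)[Z_{ja},Z_{ja}]\big)
+\theta^2\sum_{j,a,j',a'}(\Gamma_k)_{ja,j'a'}\,\cQ_Y(Z'_{ja},Z'_{j'a'}).
\]
The first term is at most $\theta|b|\sqrt{\Phi\Theta}$, by Cauchy--Schwarz and $\cQ_Y(I,I)=\Phi$. The second is at most $-\theta\Theta=-\theta^2p\,\Theta$, by \eqref{eq:lieb}. The third is at most $\theta^2\|\Gamma_k\|\Theta$, because the numbers $\cQ_Y(Z'_{ja},Z'_{j'a'})$ form a positive semidefinite matrix with trace $\Theta$. Now $p-\|\Gamma_k\|\ge1/L-10\varepsilon\ge1/(2L)$, so the drift is at most
\[
\theta|b|\sqrt{\Phi\Theta}-\frac{\theta^2\Theta}{2L}\le\frac L2|b|^2\,\Phi .
\]
Thus $\Phi(s)\exp(-\frac L2\int_0^s|b|^2)$ is a bounded supermartingale. By \eqref{eq:energy}, the left side of \eqref{eq:super} is at most $e^{1/10}\E\Phi(0)$. Finally, the matrices $\bar F_j(0)$ are independent with means $\E_gF_j(g)$, and $\Phi(0)$ is concave in each of them. Applying Jensen's inequality to one at a time proves \eqref{eq:super}.

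\paragraph{Step 4: The process survives.}
Cover stage $k$ by at most $17L$ intervals of the form $[\tau-1/(8\lambda_k),\tau]$, with $\tau>0$. Fix one of them. Let $\mathcal E$ be the event that $\zeta$ lies in both this interval and stage $k$, and that $\lambda_{\min}(A_k(\zeta))\le1/2$.

Regard $H_j(g):=\Pi_kH(gv_j)\Pi_k^\top$ as a matrix on $V_k$, where $\|\Omega\|=\lambda_k$. On $\mathcal E$, define
\[
\bar H_j:=\big(e^{(\tau-\zeta)\Delta}H_j\big)(g_j(\zeta)),
\qquad
\bar A:=\sum_j\bar H_j=e^{(\tau-\zeta)\mathcal D}A_k(\zeta).
\]
Then $0\preceq\bar H_j\preceq\varepsilon I$, and \eqref{eq:backward} gives $\|\bar A-I\|\ge\frac12e^{-1/2}\ge\frac14$.

Apply Step 3 to $F_j^\pm=I\pm\beta H_j$ with $\beta=1/(16\varepsilon)$, and call the resulting potentials $\Phi^\pm$. Since $\log(1+x)\le x$ and $\sum_j\E_gH_j=I$, the right side of \eqref{eq:super} is at most $e^{1/10}Re^{\pm\theta\beta}$. For $0\le x\le1/16$ we have $\log(1+x)\ge\frac{15}{16}x$ and $\log(1-x)\ge-\frac{17}{16}x$. On $\mathcal E$, one of the following therefore holds:
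\begin{align*}
\lambda_{\max}(\bar A)&\ge\tfrac54, &\text{and then}\quad\Phi^+(\zeta)&\ge\exp\big(\tfrac{75}{64}\theta\beta\big);\\
\lambda_{\min}(\bar A)&\le\tfrac34, &\text{and then}\quad\Phi^-(\zeta)&\ge\exp\big(-\tfrac{51}{64}\theta\beta\big).
\end{align*}
By Markov's inequality, $\mathbb P(\mathcal E)\le2e^{1/10}Re^{-\theta\beta/6}\le3Re^{-4L}$. Summing over all stages and intervals gives
\[
\mathbb P(\zeta<\infty)\le51LR^2e^{-4L}\le13Le^{-2L}\le\tfrac14 .
\]

\paragraph{Step 5: The coupling.}
Let the $f_j$ be smooth and positive, and apply \eqref{eq:super} to the scalar functions $F_j=f_j^p$ with $\tau=t_q$. On $\{\zeta=\infty\}$ we have $\Phi(t_q)=\prod_jf_j(g_j(t_q))$. Hence
\[
\E\Big[\prod_jf_j(g_j(t_q))\,\Big|\,\zeta=\infty\Big]\le\tfrac43e^{1/10}\prod_j\|f_j\|_{L^p(G)}\le2\prod_j\|f_j\|_{L^p(G)} .
\]
Condition on $\{\zeta=\infty\}$, and output $g_j=g_0\,g_j(t_q)$, where $g_0$ is an independent Haar element. Each $g_j$ is Haar distributed, and $\sum_jg_jv_j=g_0\Psi(t_q)=0$. The product inequality is preserved because $L^p$ norms are invariant under translation.

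A bounded nonnegative Borel function is an almost-everywhere limit of uniformly bounded smooth positive functions. Since the marginals are Haar, dominated convergence extends the inequality to bounded Borel $f_j$. Monotone convergence gives the general case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u_i=k_{z_i}-\E_g[gk_{z_i}]$, and let $V\subseteq\cW$ be the span of the orbits of the $u_i$. Then $V$ has no nonzero fixed vector, and
\[
\widehat P_Sh-\widehat P_Gh=\frac1{nm}\Big\langle h,\sum_{i,j}g_{ij}u_i\Big\rangle,
\qquad
|\nabla h(gz_i)|^2=\langle h,H(gu_i)h\rangle .
\]
If $V=0$, independent Haar elements satisfy (a)--(c). Otherwise, consider
\[
\Lambda:=\sum_i\E_gH(gu_i)=\Omega\sum_i\E_g\big[gu_iu_i^\top g^\top\big].
\]
The two factors on the right commute and are positive definite on $V$. Thus $\Lambda$ is positive definite on $V$ and commutes with $G$. By \eqref{eq:kappa}, $\|\Lambda^{-1/2}H(u_i)\Lambda^{-1/2}\|\le\kappa$ for every $i$.

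Define $N=nm$ vectors by $v_{ij}=(m\Lambda)^{-1/2}u_i$. They satisfy $\sum_{i,j}\E_gH(gv_{ij})=I$ and, by \eqref{eq:cond}, $\|H(v_{ij})\|\le\kappa/m\le1/(500\log(2NR))$. Proposition~\ref{prop:balance} gives (a), (c), and $\sum_{i,j}g_{ij}v_{ij}=0$. Multiplying the last identity by $(m\Lambda)^{1/2}$ gives (b).
\end{proof}

\section{Proofs of Theorems~\ref{thm:proj} and~\ref{thm:learners}}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
The matrices $W_i=y_i^2\,\E_g\phi(gx_i)\phi(gx_i)^\top$ are independent and positive semidefinite, with norm at most $M$. The mean of each is an average of orthogonal conjugates of $\E[y^2\phi\phi^\top]\succeq I/B$. By \eqref{eq:chernoff} and the first condition in \eqref{eq:size}, with probability at least $1-\delta$,
\begin{equation}\label{eq:gram}
\sum_iW_i\succeq\frac n{2B}\,I .
\end{equation}
On this event, $\kappa\le\max_i\kappa_i\le2BKr/n$ for $\cW=y\cF$. Put $a=BKr\ge r$ and $N=nm$. Then \eqref{eq:cond} follows from $N\ge1000\,a\log(2Na)$, which holds whenever $N\ge Ca\log(2a)$ for a large absolute constant $C$. The statement for $m=1$ follows from $M\le Kr$.
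\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learners}]
(a) The fully augmented objective is strongly convex and $G$-invariant, so its unique minimizer $f_G$ is invariant. It therefore minimizes $\frac1n\sum_i\ell(f(x_i),y_i)+\lambda\|f\|^2$ over $\cF^G$. The optimality condition gives $\alpha_i\in\partial\ell(f_G(x_i),y_i)$ with
\[
2\lambda\langle f_G,f\rangle+\frac1n\sum_i\alpha_if(x_i)=0\qquad\text{for all }f\in\cF^G .
\]
For general $f\in\cF$, apply this to $\Pi_Gf$ and use $\langle f_G,\Pi_Gf\rangle=\langle f_G,f\rangle$. Exactness for the data $(x_i,\alpha_i)$ then gives
\[
2\lambda\langle f_G,f\rangle+\frac1{nm}\sum_{i,j}\alpha_if(g_{ij}x_i)=0\qquad\text{for all }f\in\cF .
\]
Since $f_G(g_{ij}x_i)=f_G(x_i)$, the number $\alpha_i$ is a subgradient of the loss at every copy of sample $i$. Thus $f_G$ minimizes the partially augmented objective, whose minimizer is unique.

For the last claim, use \eqref{eq:gram} with $y\equiv1$ and $B=1$. This event does not depend on the learner. On it, $\max_i\alpha_i^2\le B\min_i\alpha_i^2$ implies that the relabeled data have $\kappa\le2BKr/n$, and we conclude as in the previous proof.

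(b) Write $\Sigma_S=\widehat P_S[\phi\phi^\top]$ and $\Sigma_G=\widehat P_G[\phi\phi^\top]$, and identify $\cF$ with $\R^r$. Exactness on $y\cF$ gives $\widehat P_S[y\phi]=\widehat P_G[y\phi]\in\cF^G$. Exactness on $\cF\cdot\cF^G$ gives $\Sigma_Sf=\Sigma_Gf$ for all $f\in\cF^G$. The matrix $\Sigma_G$ commutes with $G$, so it preserves $\cF^G$. Hence both symmetric matrices preserve $\cF^G$ and agree on it. The same is then true of $\chi(\Sigma_S)$ and $\chi(\Sigma_G)$.

(c) Choose $h_0\in\cW$ with $|h-h_0|\le\eta$. By exactness, $\widehat P_Sh-\widehat P_Gh=\frac1{nm}\sum_{i,j}U_{ij}$, where
\[
U_{ij}=(h-h_0)(g_{ij}z_i)-\E_g(h-h_0)(gz_i).
\]
This gives the bound $2\eta$. Each $U_{ij}$ is centered and takes values in an interval of length $2\eta$. By Theorem~\ref{thm:main}(c) and Hoeffding's lemma, for every real $t$,
\[
\E\,e^{t\sum U_{ij}}\le2\prod_{i,j}\big(\E\,e^{ptU_{ij}}\big)^{1/p}\le2e^{nmp\,t^2\eta^2/2}.
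\]
Hence $\mathbb P(|\widehat P_Sh-\widehat P_Gh|>u)\le4e^{-nmu^2/(2p\eta^2)}$. A union bound over $\mathcal L$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:components} and~\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:components}]
(a) Consider the group $G^\circ$ and the $cn$ points $a_tz_i$. Full $G^\circ$-augmentation of these points equals full $G$-augmentation of the $z_i$. For the new points, the denominator in \eqref{eq:kappa} is $c$ times the original one, and it is unchanged when $h$ is replaced by $h\circ a_t$. By $\mathrm{Ad}$-invariance, $|\nabla h(a_tz_i)|=|\nabla(h\circ a_t)(z_i)|$. The new orbit leverage is therefore $\kappa/c$. Apply Theorem~\ref{thm:main} with $m/c$ copies of each new point.

(b) For an array $S$, define linear functionals on $\cF^{G^\circ}$ by
\[
D_i(f)=\frac1m\sum_jf(g_{ij}x_i)-\E_gf(gx_i).
\]
If $\widehat f_S$ is invariant, then $\sum_iy_iD_i=0$. The tuple $(D_1,\dots,D_n)$ depends only on the components that contain the $g_{ij}$. It therefore takes countably many values as $m$ and $S$ vary. Each nonzero value confines $y$ to a proper subspace of $\R^n$. For $y$ outside the union of these subspaces, invariance forces $D_1=0$. By the surjectivity assumption, $D_1=0$ means that each component contains exactly $m/c$ of the elements $g_{1j}$.
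\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $\mathcal X$ be the circle, and let $\cF$ be the trigonometric polynomials of degree at most $k=(r-1)/2$. Then $K=M=1$. Suppose that the augmented points are $\vartheta_1,\dots,\vartheta_N$ with $N\le k$. The function $\prod_j(1-\cos(\vartheta-\vartheta_j))$ belongs to $\cF$, vanishes at every augmented point, and has positive mean. So the array is not exact.

(b) Let $\mathcal X$ be a disjoint union of $k$ circles with the uniform measure, with $G$ rotating each circle. Let $\cF$ be spanned by the functions $1,\cos\vartheta,\sin\vartheta$ on each circle, so that $r=3k$ and $K=1$. If some circle contains exactly one sample, no array with $m=1$ is exact, because sine and cosine have no common zero. The number $U$ of such circles satisfies $\E U=n(1-1/k)^{n-1}\to\infty$ and
\[
\E[U(U-1)]=n(n-1)\Big(1-\frac1k\Big)\Big(1-\frac2k\Big)^{n-2}\le\frac{(\E U)^2}{1-1/k}.
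\]
Chebyshev's inequality gives $\mathbb P(U=0)\to0$.

(c) The datasets that admit an exact array form the image of $G^n\times\{(u_i):\sum_iu_i=0\}$ under the smooth map $(g_i,u_i)_i\mapsto(g_i^{-1}u_i)_i$. The domain has dimension $n\dim G+(n-1)r$. If $n<r/\dim G$, this is less than $nr$, and the image has measure zero.

For the upper bound, let $W_i=\Omega^{-1/2}J(z_i)$. This is a centered Gaussian matrix with $\E W_iW_i^\top=I$. The matrix $\E W_i^\top W_i$ is an $\mathrm{Ad}$-invariant form with trace $r$ on a simple Lie algebra, so it equals $(r/\dim G)I$. Put
\[
b=2\Big(1+\frac r{\dim G}\Big)\log\frac{12n(r+\dim G)}{\delta}.
\]
By \eqref{eq:gauss}, $\mathbb P(\|W_i\|^2>b)\le\delta/(12n)\le1/12$. For a unit vector $h$, the nonnegative Gaussian quadratic form $|W_i^\top h|^2$ has mean $1$ and second moment at most $3$. Cauchy--Schwarz then gives $\E[W_iW_i^\top\mathbf 1\{\|W_i\|^2\le b\}]\succeq I/2$.

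By \eqref{eq:chernoff}, outside an event of probability at most $\delta/12+re^{-n/(16b)}$, we have $\max_i\|W_i\|^2\le b$ and $\sum_iW_iW_i^\top\succeq(n/4)I$. Averaging over $G$ preserves this lower bound, so $\kappa\le4b/n$. The simple algebra $\mathfrak g$ acts faithfully, and hence $\dim G\le r^2$. For a large absolute constant $C$, the assumed bound on $n$ now gives both $re^{-n/(16b)}\le\delta/2$ and \eqref{eq:cond} with $m=1$.
\end{proof}

\end{document}
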